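# Characteristic Sets for Learning k-Acceptable Languages When the Order of the Alphabet Is Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A k-acceptable language is recognized by a deterministic automaton with at most k edges per state, each labelled by an interval of an ordered alphabet. Known learners obtain small characteristic sets by using the order. We study the case in which the order exists but is not given. With n states and m letters, the usual constructions then spend examples on all mn transitions. We show that the cost of the alphabet is only additive. For an unknown total order, we give a deterministic learner whose characteristic sets have O((m + nk) log(nk)) strings of length O(n). It is told neither n nor k, and its time is polynomial in m and the sample size. For each fixed k ≥ 2 known to the learner, the optimal worst-case number of strings is Θ(m + n log n), and this is attained in polynomial time. For fixed k and an unknown partial order of fixed dimension, m + n strings, or m + n² membership and equivalence queries, suffice up to polylogarithmic factors.

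## 1. INTRODUCTION

Grammatical inference asks how a representation of a language can be recovered from examples. In the model of Gold [1] and de la Higuera [2], the data needed by a learner are measured by a characteristic set. This is a sample that forces a correct answer, whatever correct examples are added to it. For automata with n states and m letters, the classical construction for RPNI [3] has O(mn²) strings. In Angluin's query model [4], the standard algorithms ask O(mn²) membership queries, apart from the analysis of counterexamples [5, 6]. Both bounds come from examining every transition.

To handle large alphabets, de la Higuera introduced k-edge automata, whose edges carry intervals of an ordered alphabet [7]. Jitpattanakul and Surarerks gave characteristic sets of total length O(n³k) for their languages, a bound in which m does not occur [8]. Later learners for ordered alphabets are due to Fisman, Frenkel and Zilles [9], to Habermehl and Loulergue [10] and, with queries, to Mens and Maler [11].

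All of these learners are given the order. The discussion in [8] proposes music as an application and names the determination of k as a difficulty. But k depends on the order, and the useful order need not be the apparent one. Pitch classes, for example, can be ordered by semitones or by fifths. Searching for the best order is hard, since it is NP-complete to decide whether the columns of a 0/1 matrix can be arranged so that each row has at most two blocks of ones [12].

Two earlier approaches need no order. Alphabet abstraction refinement groups letters that behave alike, either globally [13] or at each state [14]. To fill the transition table, it may still test every letter at every state. The halving method [15] needs few examples, but it enumerates exponentially many automata. We know of no earlier polynomial-time learner that is guaranteed to use an unknown order to avoid the product mn.

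This paper gives such learners.

1. For an unknown total order, O((m + nk) log(nk)) strings of length O(n) suffice (Theorem 1). When 2 ≤ k ≤ min(m, n), every learner needs Ω(m log k + nk log n) strings of length Ω(n) (Theorem 2).
2. For an unknown total order and a fixed, known k ≥ 2, the optimum is Θ(m + n log n) strings and Θ(mn + n² log n) total length (Theorem 3). Each letter thus costs a constant number of examples, however many states there are.
3. For fixed k and an unknown partial order of fixed dimension, m + n strings or m + n² queries suffice up to polylogarithmic factors (Theorem 4). For k ≥ 4 and hypotheses with at most n states, the query bound is optimal up to those factors (Theorem 5).

We use the discrimination trees of [6], the counterexample analysis of [5] and the letter trees of [13, 14]. Simulating queries from a sample by least counterexamples is due to Goldman and Mathias [16]. Paying only for wrong guesses is the cost measure of self-directed learning, which Goldman, Rivest and Schapire applied to matrices with few distinct rows [17]. The main new tool is a rule that predicts a letter from its two unknown neighbours, together with a telescoping bound on its errors (Lemma 4). For partial orders we adapt online matrix prediction [18, 19, 20].

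Section 2 fixes the definitions. Section 3 describes the algorithms, and Section 4 proves the bounds. Section 5 discusses edge labels other than intervals, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Basic Definitions and Notations

The alphabet Σ has m ≥ 2 letters, and λ is the empty string. The learner receives the letters in an arbitrary list. The *least* string of a set refers to the length-lexicographic order defined by this list, which is unrelated to the unknown order. We write log for the binary logarithm and assume n ≥ 2.

Put L(w) = 1 if w ∈ L and L(w) = 0 otherwise. Strings x and y are *equivalent* if L(xz) = L(yz) for every z. The equivalence classes are the states of the minimal deterministic finite automaton (DFA) of L. All DFAs are complete.

Two inequivalent states of an n-state DFA are separated by a string shorter than n. Two inequivalent DFAs with at most n states each differ on a string shorter than 2n.

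### 2.2 k-Acceptable languages with an unknown order

For a partial order ≤ on Σ, an *interval* is a set [a, b] = {c : a ≤ c ≤ b}. The order has *dimension* at most d if it is the intersection of d total orders.

In a *k-DFA*, each state has at most k outgoing edges, labelled by pairwise disjoint intervals. A letter on no edge leads to a rejecting sink, which is counted among the states. We write 𝓛(m, n, k, d) for the class of languages recognized by a k-DFA with at most n states under *some* order of dimension at most d. Total orders are the case d = 1.

Fix a total order and a state of the minimal DFA of L. A *run* of this state is a maximal interval of letters with the same successor. A *boundary* of the state is a place between two of its consecutive runs. Let r(L) be the total number of runs of all states, minimized over all total orders. If L ∈ 𝓛(m, n, k, 1), then r(L) ≤ n(2k + 1).

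**Example.** Order the twelve pitch classes by fifths:

F < C < G < D < A < E < B < F♯ < C♯ < G♯ < D♯ < A♯.

An initial accepting state loops on [F, B] and moves on F♯ to a rejecting state. That state loops on [C, F♯] and returns on F. This 2-DFA describes melodies that move between C major and G major and end in the first key. Under the chromatic order from C to B, its initial state needs seven edges.

### 2.3 Characteristic sets and queries

A *sample* of L is a finite set S of strings labelled by L. Its total length is ‖S‖. A *learner* maps a sample to a DFA consistent with it. The learner is *polynomial* if its time is polynomial in m + ‖S‖.

**Definition 1 (characteristic set).** A sample CS of L is characteristic for a learner if the learner returns a DFA for L on every sample S of L with S ⊇ CS.

A *membership query* returns L(w). An *equivalence query* either confirms a proposed DFA or returns a string on which it is wrong.

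## 3. LEARNING WITHOUT THE ORDER

### 3.1 The common frame

A *guessing procedure* is a deterministic query algorithm that announces a guess before each membership query. Where no rule is specified, the guess is 0. We will turn such a procedure into a learner that needs an example for a membership query only when the guess is wrong.

The procedures use binary trees whose inner nodes carry tests. An item is *sifted* from the root to a leaf by applying each test on its way, at the cost of one membership query, and following the answer. When a leaf is split by a new test, its items move down one step, oldest first. The *majority guess* at a node is the answer seen there most often so far, with 0 in case of a tie.

Both algorithms below maintain a *state tree*. Its items are strings called *entries*. A test is a suffix z, and the answer for the entry x is L(xz). Each leaf has one distinguished entry, called a *state*. The states are u₁ = λ, u₂, … in order of creation. Initially the tree is a single leaf.

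Every entry other than λ has the form ua, where u is a state and a is a letter. It is sifted as soon as it is created. For every state u and letter b, the algorithm also selects a *proxy* letter a such that ua is an entry.

The frame consists of four functions.

- **Build** forms a hypothesis and asks an equivalence query. The initial state is λ, and u is accepting if L(u) = 1. If a is the proxy of (u, b), the b-successor of u is the state in the leaf of ua.
- **Analyse** receives a counterexample w. Let wᵢ be obtained from w by replacing its first i letters by the state that the hypothesis reaches on them. Then L(w₀) ≠ L(w_{|w|}). Binary search gives a state u, a letter b and a suffix z of w with L(ubz) ≠ L(u′z), where u′ is the b-successor of u. The function then queries L(uaz) for the proxy a.
- **Promote** is called if L(uaz) ≠ L(u′z). It splits the leaf of u′ by z and makes ua a state. Afterwards it creates the entries belonging to the new state.
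- **Repair** is called otherwise. In this case L(uaz) ≠ L(ubz), so the proxy was wrong.

These steps are repeated until a hypothesis is confirmed.

### 3.2 The algorithm TOTAL

TOTAL keeps all letters in a *letter tree* and uses majority guesses there. A test is a pair (u, z), and the answer for the letter b is L(ubz). Each leaf has one distinguished letter, its *leader*. The leaders are a₁, a₂, … in order of creation, where a₁ is the first letter of the list.

The proxy of (u, b) is the leader in the leaf of b. Repair splits this leaf by (u, z), makes b a leader, and creates the entries u₁b, u₂b, …. A new state u receives the entries ua₁, ua₂, … in this order.

It remains to define the guesses in the state tree. An answer is *novel* if it sends an entry to a node that no older entry has visited. Entries visit each node in order of age. Hence, after one novel answer, all later answers of that entry are novel.

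For an entry x ≠ λ, let ν(x) be the number of older entries. The *candidate set* C(x) initially contains all of them. After each answer of x that is not novel, C(x) becomes the set of older entries that have visited the node just reached. Novel answers leave it unchanged. Thus C(x) is never empty, and it contains every older entry equivalent to x.

For x = uᵢaⱼ, indices p, q ∈ {0, …, j − 1} and θ ∈ [0, 1], put εᵢ = 1/(i + 1)² and

$$
f_x(p,q,\theta)=(1-\varepsilon_i)\Big(\theta\,[u_ia_p\in C(x)]+(1-\theta)\,[u_ia_q\in C(x)]\Big)+\varepsilon_i\frac{|C(x)|}{\nu(x)} .
$$

A bracket is 1 if its condition holds and 0 otherwise. It is 0 when the index is 0. The *weight* of the leader aⱼ is

$$
\Phi_j=\frac1{j^2}\sum_{p,q=0}^{j-1}\int_0^1\prod_{x}f_x(p,q,\theta)\,d\theta ,
$$

where x ranges over the existing entries uᵢaⱼ. Informally, aⱼ imitates one of two earlier leaders at most states, and the weight averages over all choices of those two.

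Suppose x = uᵢaⱼ is about to be tested and has had no novel answer. Every member of C(x) has already answered this test, so C(x) splits into C₀ and C₁. TOTAL computes Φⱼ with C₀ in place of C(x), and again with C₁. It guesses the answer that gives the larger value, with 0 in case of a tie. The integrands are polynomials with rational coefficients, so the weights can be computed exactly in polynomial time.

**Example.** For the language of Section 2.2, three letter tests suffice. The test (λ, λ) separates the C major scale from the other letters. The test (F♯, λ) isolates F within the scale, and (λ, F) isolates F♯ outside it. There are four leaders.

### 3.3 The algorithm POSET

POSET uses majority guesses in the state tree. Each state u has a *local tree* with tests of the form (u, z). Each leaf holds one *representative* letter a, and ua is an entry. A new local tree has a single leaf, holding the first letter of the list.

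The other letters are not sifted through the local tree. Instead, a predictor supplies an answer for every test and letter. The proxy of (u, b) is the representative reached by following the predictions for b.

Repair queries the tests on this path. If some prediction is wrong, it reports the first such error to the predictor. Otherwise it splits the leaf by (u, z) and makes b a representative.

The predictor maintains a symmetric matrix B, indexed by the letters and the local tests. Let N be the current number of indices, and put R = B⁻¹. Initially B is the identity and Γ = 1. Answers are written as signs, with +1 for membership.

- The prediction for test v and letter b is the sign of R_vb, with +1 for zero.
- A new test extends B by a diagonal entry 1.
- After an error with true sign y, subtract y/(32Γ) from B_vb and B_bv. Then, while some R_ii exceeds 4, add 1/4 to B_ii.
- When the number of errors under the current Γ exceeds 32Γ²N, double Γ and reset B to the identity.

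Neither algorithm is given n, k, d or the order.

## 4. CHARACTERISTIC SETS FOR UNKNOWN ORDERS

### 4.1 From guesses to characteristic sets

**Lemma 1.** *Suppose that a guessing procedure, given least counterexamples, identifies every n-state target in time polynomial in m and n. Then there is a polynomial learner with the following characteristic set: the wrongly guessed strings, the counterexamples, and one arbitrary string of length n.*

**Proof.** Let P(m, n) be a monotone polynomial time bound. On a sample S, simulate the procedure for at most P(m, ‖S‖) steps. Answer a membership query by its label in S if it has one, and by the guess otherwise. Answer an equivalence query by the least misclassified string of S. If there is none, return the hypothesis. If the simulation fails or runs out of time, return the prefix tree acceptor of the positive examples.

Let S contain the stated set. Then ‖S‖ ≥ n, so there is enough time. By induction, the simulation follows the true execution. A queried string in S has its true label, and a queried string outside S was guessed correctly. The true least counterexample lies in S, and S contains no smaller one. ∎

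**Lemma 2.** *Suppose that t items are sifted with majority guesses through a tree that finally has c leaves. Then at most t log c + c guesses are wrong.*

**Proof.** Consider a node whose children receive α and β items, where α ≤ β. The rarer answer is missed at most α times. The other answer is missed only when it has previously occurred at most α times. So the node causes at most 2α + 1 errors.

Let the two subtrees have c₁ and c₂ leaves. Since (c₁ + c₂)² ≥ 4c₁c₂,

2α + α log c₁ + β log c₂ ≤ (α + β) log(c₁ + c₂).

By induction, the terms 2α sum to at most t log c. There are fewer than c inner nodes. ∎

**Lemma 3.** *On an n-state target, the frame creates at most n states. With least counterexamples, every queried string is shorter than 3n. TOTAL creates c ≤ min(m, r(L)) leaders and asks fewer than n + c equivalence queries.*

**Proof.** The states lie in different leaves, so they are pairwise inequivalent. Each new state extends an older one by a letter, so it is shorter than n. Least counterexamples are shorter than 2n, and all suffixes used in queries come from them. This gives the length bound.

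In an optimal total order, the boundaries of all states together cut Σ into at most r(L) blocks. Letters in one block answer every test alike, so each block contains at most one leader. Every counterexample creates a state or a leader. ∎

### 4.2 Total orders

**Lemma 4.** *Let the minimal DFA of L have n states, and put r = r(L). TOTAL makes at most 8r log r + 3r + 2n wrong guesses in the state tree.*

**Proof.** Each node receives at most one novel answer, so fewer than 2n answers are novel. All answers of λ are novel. We bound the remaining errors separately for each leader.

The weight Φⱼ starts at 1. It never increases, because its factors lie in [0, 1] and candidate sets only shrink. The factor fₓ is additive in C(x). Hence the two values compared in a guess sum to the current Φⱼ. A wrong guess on an answer that is not novel therefore at least halves Φⱼ. The number of such errors for aⱼ is at most log(1/Φⱼ), taken at the end of the execution.

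To bound Φⱼ from below, fix a total order with r runs. Call the entry uᵢaⱼ *fresh* if the run of aⱼ at the state uᵢ contains none of a₁, …, aⱼ₋₁. Let Fⱼ be the number of fresh entries of aⱼ. Each run accounts for at most one fresh entry, so ΣⱼFⱼ ≤ r. Since ν(x) ≤ nc and n, c ≤ r, every entry satisfies

fₓ ≥ εᵢ/ν(x) ≥ 1/(4r⁴).

The earlier leaders cut the ordered alphabet into gaps, including the two outer ones. The leader aⱼ divides one gap into a lower and an upper part. Let these parts contain αⱼ and βⱼ boundaries, counted over all states.

First suppose that this gap has a leader a_p at its lower end and a leader a_q at its upper end. If x = uᵢaⱼ is not fresh, its run contains a_p or a_q. The corresponding entry of uᵢ is older than x and equivalent to it, so it belongs to C(x). There are three cases.

- The run contains both leaders. Then fₓ ≥ 1 − εᵢ.
- It contains only a_p. Then fₓ ≥ (1 − εᵢ)θ. The state has a boundary in the upper part, so this happens at most βⱼ times.
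- It contains only a_q. Then fₓ ≥ (1 − εᵢ)(1 − θ). This happens at most αⱼ times.

If the gap has a leader at only one end, use its index for both p and q. Every entry that is not fresh then satisfies fₓ ≥ 1 − εᵢ. For j = 1, take p = q = 0; all entries are fresh.

Keep only this term of the sum defining Φⱼ. Since ∏ᵢ(1 − εᵢ) ≥ 1/2, in every case

$$
\Phi_j\ \ge\ \frac{(4r^4)^{-F_j}}{2j^2}\int_0^1\theta^{\beta_j}(1-\theta)^{\alpha_j}\,d\theta
\ =\ \frac{(4r^4)^{-F_j}}{2j^2\,(\alpha_j+\beta_j+1)\binom{\alpha_j+\beta_j}{\alpha_j}} .
$$

Both j and αⱼ + βⱼ + 1 are at most r. Therefore

$$
\log\frac1{\Phi_j}\ \le\ 1+3\log r+F_j(2+4\log r)+\log\binom{\alpha_j+\beta_j}{\alpha_j}.
$$

The last terms telescope. Consider the product, over all gaps, of the factorial of the number of boundaries in the gap. It starts at (r − n)! and is always at least 1. Inserting aⱼ divides it by exactly the binomial coefficient above. So the logarithms of these coefficients sum to at most r log r. Summing over the at most r leaders completes the proof. ∎

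**Theorem 1.** *There is a polynomial learner for which every language L with an n-state minimal DFA has a characteristic set of O((m + r(L)) log r(L)) strings, each shorter than 3n. In particular, languages in 𝓛(m, n, k, 1) have characteristic sets of O((m + nk) log(nk)) strings shorter than 3n.*

**Proof.** By Lemma 3, TOTAL runs in polynomial time, so Lemma 1 applies. Put r = r(L). The state tree contributes O(r log r) strings by Lemma 4. The letter tree contributes at most m log r + r by Lemma 2. There are fewer than 2r counterexamples, each analysed with O(log n) queries. The labels of the states contribute at most n strings. ∎

The lower bound uses the edge-counting argument for collusion-free teaching [21].

**Theorem 2.** *Let n ≥ 16 and 2 ≤ k ≤ min(m, n). Take any learner, even one that knows n and k and has unlimited time. For some L ∈ 𝓛(m, n, k, 1), every characteristic set of L contains Ω(m log k + nk log n) strings of length at least n/4.*

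**Proof.** Suppose that every subset of a finite set W belongs to the class. We may assume that each subset has a characteristic set. Choose for each one a characteristic set with as few strings of W as possible.

If two subsets differ only in w, one of their characteristic sets contains w. Otherwise the union of the two sets would be a sample of both languages, forcing two different answers. There are |W|·2^(|W|−1) such pairs. Hence some chosen set contains at least |W|/2 strings of W.

We give two choices of W. Put p = ⌊n/4⌋ and call one letter 0. Both automata begin with a chain of rejecting states s₀, …, s₂ₚ₋₁ joined by edges on 0.

For the first choice, put h = ⌊log 2p⌋ and fix a set A of k − 1 letters other than 0. Let

W₁ = {0ⁱa0ʲ : p ≤ i < 2p, a ∈ A, 0 ≤ j < h}.

For each Z ⊆ {0, …, h − 1}, add a state accepting {0ʲ : j ∈ Z}. These at most 2p states are closed under reading 0 and include the sink. Any subset of W₁ is obtained by choosing the targets of the edges [a, a] that leave the chain. Here |W₁| = Ω(nk log n).

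For the second choice, put h = ⌊log k⌋ ≤ p and

W₂ = {0^(p+i)a : 0 ≤ i < h, a ≠ 0}.

A subset of W₂ assigns an h-bit vector to each letter a ≠ 0. Put the letter 0 first and sort the others by their vectors. The letters with bit i equal to 1 form at most 2^(h−1) ≤ k − 1 intervals. Send these intervals from s_(p+i) to an accepting state without edges. Here |W₂| = (m − 1)⌊log k⌋.

The larger of W₁ and W₂ gives the bound. ∎

In this range of k, Theorem 1 is therefore optimal within a factor O(log n / log k). It is optimal within a constant factor when m ≤ nk. For fixed k, the gap can be closed for every m.

**Theorem 3.** *For each fixed k there is a polynomial learner for which every L ∈ 𝓛(m, n, k, 1) has a characteristic set of O(m + n log n) strings of length at most 2n. The constants and the degree of the time bound depend on k. For k ≥ 2, both this number and the total length O(mn + n² log n) are optimal in the worst case.*

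**Proof.** Optimality follows from Theorem 2 applied with k = 2. The upper bound uses two published facts.

- For every t there is a y such that every nonempty finite class of 0/1 vectors of VC dimension less than t has a member determined, within the class, by at most y coordinates [22].
- The weighted majority algorithm with c experts makes O(Δ + log c) errors if some expert makes Δ errors [23].

As in Lemma 1, missing labels are replaced by guesses, and all wrongly guessed strings are put into the characteristic set. The learner also uses a clock and falls back on the prefix tree acceptor if it fails to produce a consistent DFA.

*Stage 1: finding the states.* Maintain a state tree with majority guesses. Each state u has representative letters a, with entries ua. Initially its only representative is the first letter of the list. Apply the following rules as long as possible, preferring (i).

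(i) Find the least z, and then the oldest entry x, such that xz and u′z occur in the sample with opposite labels, where u′ is the state in the leaf of x. Promote x by the test z.

(ii) Find the least pair (u, b) such that, for each representative a of u, some strings ubz_a and uaz_a occur with opposite labels. Take each z_a least. Record the tests (u, z_a) and make b a representative.

For each step, put into the characteristic set the witnesses that would be chosen if all strings were available. Additional correct examples cannot supply smaller witnesses, so the execution is fixed. All chosen suffixes are shorter than n.

A state has at most k + 1 different successors. Hence there are O(n) entries, O(n) witnesses and g = O(n) recorded tests. By Lemma 2, this stage costs O(n log n) strings, including the labels of the states.

At the end, every entry is equivalent to the state in its leaf. Also, every ub is equivalent to ua for a representative a of u. So all states have been found. The tests of u separate its representatives. The automaton is therefore determined by the *column* of each letter b, that is, the vector of its g answers L(ubz).

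*Stage 2: finding the columns.* Along the unknown order, the answer to each test changes at most 2k times. Thus there are O(n) different columns, and any t tests show at most 2kt + 1 patterns. Fix t with 2kt + 1 < 2ᵗ.

Process the letters one at a time, and let A be the set of columns found so far. Let A* consist of the vectors that, on every set of at most t tests, agree with some member of A. Then A ⊆ A*, and A* has VC dimension less than t. The class A* can be enumerated by extending vectors one coordinate at a time. By Sauer's lemma, there are only O(gᵗ) partial vectors at each step.

Use the first fact repeatedly, with exhaustive search, to list A* as v₁, v₂, … so that at most y coordinates separate each vᵢ from all later vectors. For the current letter, the learner takes the last vᵢ consistent with the sample. If there is none, it queries all g coordinates, guessing by weighted majority with the members of A as experts.

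If the true column is in A*, at most y examples force its selection. Otherwise, on some set of at most t tests, it differs from every member of A, and hence from every member of A*. Those examples force the use of weighted majority. This second case occurs only for columns not seen before.

The first column costs at most g errors. Each later new column costs O(Δ + log n), where Δ is its Hamming distance from A. To sum these distances, let D ≤ 2kg be the total number of changes along the unknown order. Consider only the letters that introduce new columns.

If such a letter lies outside the span of the earlier ones, Δ is at most the number of changes in the stretch added to the span. These terms sum to at most D. Otherwise the letter divides a gap into parts with α and β changes, and

$$\Delta\le\min(\alpha,\beta)\le\log\binom{\alpha+\beta}{\alpha}.$$

These terms telescope as in Lemma 4, to at most log D!. Stage 2 therefore costs O(m + n log n) strings. ∎

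### 4.3 Partial orders and queries

**Lemma 5.** *Fix d, and let L ∈ 𝓛(m, n, k, d). There is a γ ≥ 1 with γ² = O(k log^(2d)(nk)), and there are unit vectors x_v and x_b for all tests v = (u, z) and letters b, such that y⟨x_v, x_b⟩ ≥ 1/γ whenever y is the true sign of b on v.*

**Proof.** In each of the d total orders, the ends of the edges cut Σ into at most 2nk + 1 blocks. Number the blocks consecutively with h = ⌈log(2nk + 1)⌉ bits. Letters become points of a d-dimensional grid, and edge labels become boxes.

Each box is a disjoint union of at most (2h)ᵈ dyadic boxes. Each letter lies in (h + 1)ᵈ dyadic boxes; let p_b be their indicator vector. The letters with L(ubz) = 1 form a disjoint union of at most k edge labels. Let p_v be the indicator vector of the dyadic boxes used for those labels.

Then ⟨p_v, p_b⟩ = L(ubz). So the inner product of (2p_v, −1) and (p_b, 1) is the true sign. Normalizing these vectors proves the claim with

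γ² = (4k(2h)ᵈ + 1)((h + 1)ᵈ + 1). ∎

The next lemma is a version of the margin bounds for matrix prediction [18, 20], with a log-determinant potential as in [19]. We prove it because we need new rows, an unknown margin and exact arithmetic.

**Lemma 6.** *If the vectors of Lemma 5 exist and g tests are created, the predictor receives O(γ²(m + g)) error reports. Each report is processed in time polynomial in m, g and γ.*

**Proof.** Let G be the identity plus the Gram matrix of the vectors for the current indices. Put

Ψ = tr(BG) − ln det B − N.

For positive definite B, we have Ψ ≥ tr B − ln det B − N ≥ 0. At a reset Ψ = N, and each new test adds 1 to both Ψ and N.

A diagonal step changes Ψ by 1/2 − ln(1 + R_ii/4), which is less than −1/6.

For an error, put η = 1/(32Γ). We have yR_vb ≤ 0, and both R_vv and R_bb are at most 4. The update multiplies det B by

(1 − ηyR_vb)² − η²R_vv R_bb ≥ 1 − 16η² > 0.

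The same holds for every smaller step, so B remains positive definite. The change in Ψ is at most −2η/γ + 32η².

If Γ ≥ γ, this change is at most −1/(32Γ²). There are then at most 32Γ²N errors, and Γ is not doubled again. Summing over Γ = 1, 2, 4, … gives the error bound.

For any Γ, the errors before the next reset raise Ψ by at most N + 1 in total. Hence there are O(N) diagonal steps between resets. The entries of B are polynomially bounded multiples of 1/(32Γ), so B can be inverted exactly in polynomial time. ∎

**Theorem 4.** *Fix d, let L ∈ 𝓛(m, n, k, d), and put X = k(m + nk) log^(2d)(nk).*

*(a) Given arbitrary counterexamples of length at most ℓ, POSET identifies L with O(X) equivalence queries and O(X(k + log ℓ) + kn²) membership queries. Its hypotheses have at most n states, and its time is polynomial in m, n and ℓ.*

*(b) The corresponding polynomial learner has a characteristic set for L of O(X(k + log n)) strings shorter than 3n.*

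**Proof.** A local leaf is split only after all predictions on its path have been verified for the new representative. So every representative reaches its own leaf under the true answers. The representatives of a state therefore have different successors, and there are at most k + 1 of them. This gives at most k tests per state and O(nk) entries.

Each counterexample creates a state, a local test or an error report. By Lemmas 5 and 6, there are O(X) counterexamples. Each takes O(k + log ℓ) queries in Analyse and Repair. Each entry takes fewer than n queries in the state tree.

Every n-state DFA is an m-DFA under a total order. The same lemmas therefore bound the time polynomially for every regular target. This proves (a).

For (b), apply Lemma 1 with ℓ < 2n. By Lemma 2, the state tree contributes only O(nk log n) wrong guesses. ∎

For fixed k and d, and m of order n² or more, this is asymptotically fewer queries than the automaton has transitions, provided ℓ is polynomial in n. The next theorem gives a lower bound. Bounds of order kn² are known for DFAs over k letters [24], and the term km comes from the unknown order.

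**Theorem 5.** *Let n be even and 4 ≤ k ≤ min(m, n/2). A deterministic query algorithm for 𝓛(m, n, k, 1) whose hypotheses are DFAs with at most n states needs Ω(k(m + n²)) queries in the worst case. This holds even if all counterexamples are shorter than 2n.*

**Proof.** Put h = n/2. The states are s₁, …, s_h and t₀, …, t_(h−1). The initial state is s₁, and only t₀ accepts.

The letter 0 moves along the chain s₁, …, s_h, t₀ and sends tⱼ to t_(j+1 mod h). The letter 1 sends every sᵢ to t₀. Every letter other than 0 sends every tⱼ to s₁. This automaton is already minimal over {0, 1}: the suffix 1 separates the two groups of states, and powers of 0 separate states within a group.

Each remaining letter a sends sᵢ to t_(f(i,a)). We use two families.

- For k − 2 letters, each f(i, a) is a variable with h possible values. The other letters act like 1.
- For all m − 2 letters, f(i, a) = f(a) is a variable with values in {0, …, k − 3}.

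Both families consist of k-DFAs. In the first, put the copies of 1 next to it. In the second, sort the letters by f.

Within either family, the label of a string is constant, or it states that one variable has one particular value. The adversary keeps a set of possible values for each variable. On a membership query of the latter kind, it answers 0 and deletes the value, unless that value is the only one left.

Consider an equivalence query while some variable has at least two possible values. If the hypothesis is wrong over {0, 1}, return a shortest such counterexample. Otherwise its states correspond exactly to the n states above. Choose a transition (sᵢ, a) governed by that variable. If the hypothesis sends it to an s-state, return 0^(i−1)a1. If it sends it to tⱼ, delete the value j if it is present and return 0^(i−1)a0^(h−j).

Each query deletes at most one value, and the algorithm cannot finish while a variable is undetermined. The two families force h(h − 1)(k − 2) and (m − 2)(k − 3) queries, respectively. ∎

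## 5. DISCUSSION

Theorem 1 competes with every total order at once. It therefore applies even when the edges were not defined by an order. Let 𝒢 be a family of subsets of a set Y. Consider automata with at most k disjoint edge labels per state, each of the form φ⁻¹(G), where G ∈ 𝒢 and φ : Σ → Y is an unknown map.

**Corollary 1.** *If 𝒢 has finite VC dimension, there is an ε > 0 such that the learner of Theorem 1 has characteristic sets of O((m + nk·m^(1−ε)) log²(mn)) strings for these automata. The constants depend on 𝒢. If 𝒢 has infinite VC dimension, k ≥ 2 and n ≥ 16, every learner needs Ω(mn) strings in the worst case.*

**Proof.** The first part uses the spanning tree argument of Chazelle and Welzl [25]. Finite VC dimension gives constants C ≥ 1 and D ≥ 2 such that any t members of 𝒢 cut Y into at most C·t^D cells. Let the automaton have g ≤ nk edges. Define the distance between two letters as the number of edges containing exactly one of them.

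Given s > 2C letters, draw t = ⌊(s/2C)^(1/D)⌋ edges independently and uniformly. A pair at distance greater than 2g(ln s)/t remains unseparated with probability less than s⁻². So some draw separates all such pairs. That draw has fewer than s cells, so some pair has distance O(g·s^(−1/D) log s). For 2 ≤ s ≤ 2C this bound is trivial.

Join such a pair, remove one of its letters, and repeat. This gives a spanning tree of length O(g·m^(1−1/D) log m). Listing the letters in preorder at most doubles the length and bounds the number of boundaries. Apply Theorem 1, with ε = 1/D.

For the second part, map Σ bijectively to a shattered set. Every set of letters is then a possible label. The argument of Theorem 2 applies with W = {0ⁱa : p ≤ i < 2p, a ≠ 0}. ∎

Thus finite VC dimension is exactly the condition under which the product mn can be avoided, and one learner does so without knowing 𝒢.

Our learners return the minimal DFA and do not compute an optimal order. A good total order can be found afterwards. Define the distance between two letters as the number of states at which their successors differ. A preorder of a minimum spanning tree then has at most 2r(L) runs. This controls the total number of edges, though not the largest number at one state.

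## 6. CONCLUSION AND FUTURE WORK

The order of the alphabet need not be known in order to be useful. For total orders and fixed k ≥ 2, the optimal characteristic sets have Θ(m + n log n) strings. For fixed k, the alphabet also enters additively, up to polylogarithmic factors, for partial orders of fixed dimension and for query learning.

Some gaps remain. For growing k, we do not know whether a letter costs Θ(log k) examples, as Theorem 2 suggests. The dependence on k in Theorems 4 and 5 does not match, and the bound of Theorem 4 is exponential in d. The question of learning from positive examples alone, raised in [8], is not addressed here.
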